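\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\PDP}{P$^3$-DP}
\newcommand{\PDPi}{P$^3$-DP$^\infty$}

\title{Hiding the Number of Agents in Distributed Constraint Satisfaction\\ from Bounded Honest-but-Curious Coalitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The size of a multi-agent decision problem can be as sensitive as its constraints. The P$^2$-DPOP$^+$ algorithm of L\'eaut\'e and Faltings reveals it, while general topology-hiding protocols require a public bound on it and pay polynomially in that bound. We present an algorithm for distributed constraint satisfaction that needs no bound on the number $n$ of variables or on their degrees. It assumes the Decisional Diffie--Hellman (DDH) assumption, synchronous rounds, a connected constraint graph, and public bounds $\Delta$, $w$ and $D$ on the diameter, treewidth and domain size. It achieves full agent, topology, constraint and decision privacy against every static, honest-but-curious coalition whose variables form connected groups of size at most a public threshold $t$. For security parameter $\kappa$, the number of rounds and the traffic per edge are $t^3\Delta\,2^{O(w^2)}D^{4w+4}\poly(\kappa)$, independently of $n$. A variant that is given only $D$ tolerates honest-but-curious coalitions of any size. It leaks only the treewidth and $\lceil\log_2\log_2 n\rceil$, and its cost depends polynomially on $n$. Finally, we show that full privacy on this class of problems costs $\Omega(\Delta+D^w/w)$ even on instances with three variables, so the bounds on diameter and treewidth cannot be dropped.
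\end{abstract}

\section{Introduction}

Agents that take a joint decision often want to keep secret who takes part, who interacts with whom, what each participant can accept, and what each finally decides. L\'eaut\'e and Faltings \cite{LF} formalized these concerns for \emph{Distributed Constraint Satisfaction Problems (DisCSPs)} as \emph{agent}, \emph{topology}, \emph{constraint} and \emph{decision privacy}. Their strongest result \cite[Theorems 12--16]{LF} is that P$^2$-DPOP$^+$ is complete and fully protects three of the four, provided that agents do not collude. Its topology privacy is partial: every agent learns the number of variables, and may learn something about degrees and branches.

Cryptographers have since shown how to hide an arbitrary network from arbitrary honest-but-curious coalitions \cite{ALM}. These protocols do not remove the difficulty with size. The participants must agree beforehand on a bound $N\ge n$, and every edge then carries traffic polynomial in $N$. A tight bound discloses the size, and a loose one is expensive. This paper removes the bound.

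\subsection{Motivating Examples}

Consider a supplier that negotiates delivery dates with its customers, each of which has subcontractors of its own. It may be common knowledge that such networks are shallow and nearly tree-like. The number of customers, however, is a trade secret. Similarly, someone who coordinates many meetings may not want an invitee to estimate how many there are. In both cases the invitee or customer should see the same kind of traffic, for the same length of time, whether the problem involves three agents or a million.

\subsection{Guarantees Obtained}

All our privacy guarantees assume DDH, the assumption behind the ElGamal encryption used in \cite{LF}. They concern static, honest-but-curious coalitions in a connected, synchronous network. There is no trusted party and no setup other than a public group.

\begin{enumerate}
\item \emph{Full privacy at a cost independent of size.} Given public bounds $t,\Delta,w,D$, the \PDP{} algorithm achieves all four types of privacy against coalitions whose connected parts contain at most $t$ variables. Its rounds and traffic per edge depend only on these bounds and on $\kappa$ (Theorems~\ref{thm:cost} and~\ref{thm:privacy}).
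\item \emph{Arbitrary coalitions without structural bounds.} The \PDPi{} algorithm is given only $D$. Any coalition learns, beyond its own data and decisions, only the treewidth and $\lceil\log_2\log_2n\rceil$. The cost is polynomial in $n$ and exponential in the treewidth (Theorem~\ref{thm:infty}).
\item \emph{Necessity.} No efficient algorithm is fully private without bounds on both diameter and treewidth (Theorem~\ref{thm:lower}).
\end{enumerate}

\begin{table}[ht]
\centering\small
\begin{tabular}{|l||l|l|l|}
\hline
algorithm & coalitions & information on size & traffic per edge\\
\hline\hline
P$^2$-DPOP$^+$ \cite{LF} & single agents & $n$ is learned & grows with $n$\\
PC-SyncBB \cite{TGY} & minorities & all agents are public & grows with $n$\\
generic, via \cite{ALM} & any & $N\ge n$ is public & polynomial in $N$\\
\hline
\PDP & parts of size $\le t$ & none beyond $\Delta,w$ & independent of $n$\\
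\PDPi & any & $\lceil\log_2\log_2n\rceil$ and $w$ are learned & polynomial in $n$\\
\hline
\end{tabular}
\caption{Collusion and size guarantees. The last column treats $t,\Delta,w,D,\kappa$ as fixed.}
\end{table}

Section~\ref{sec:prelim} gives the definitions and reviews earlier work. Section~\ref{sec:ports} shows how to run local computations in secret at a cost that does not depend on the network. Sections~\ref{sec:pdp} and~\ref{sec:infty} present the two algorithms, and Section~\ref{sec:lower} proves the lower bound.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Distributed Constraint Satisfaction}

A DisCSP consists of $n\ge2$ variables, each owned by an agent, and of constraints, each a $0/1$-valued function of the variables in its \emph{scope}. A \emph{solution} is an assignment on which every constraint equals $1$. Variables range over $\{1,\dots,D\}$, and smaller domains are expressed by unary constraints. The \emph{constraint graph} $G=(V,E)$ joins two variables if they share a scope. We assume that $G$ is connected.

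As in \cite{LF}, algorithms are described per variable. Variables have arbitrary distinct $\kappa$-bit identifiers. A variable initially knows the constraints that involve it and the identifiers of its neighbors. Neighbors communicate over secure channels in synchronous rounds.

Asymptotic statements refer to $\kappa\to\infty$. As usual, $n$ and the running times are bounded by some polynomial in $\kappa$, but the algorithms do not know this polynomial. In particular, all these quantities are eventually below $2^\kappa$. The notation $\poly(\cdot)$ always stands for a fixed polynomial. Computational indistinguishability and DDH refer to polynomial-size circuits.

\subsection{Privacy in DisCSPs}

\subsubsection{Privacy Definitions}

A \emph{coalition} is the set $\Gamma\subsetneq V$ of variables owned by the colluding agents. It is fixed in advance, and the other variables are called \emph{honest}. Its members follow the algorithm. Its \emph{view} consists of their initial knowledge, their coins, the messages they receive in each round, and the times at which they halt.

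\begin{definition}[Local coalition]
A coalition is \emph{$t$-local} if every connected component of $G[\Gamma]$ has at most $t$ variables.
\end{definition}

The total size of a $t$-local coalition is not restricted. If each agent owns one variable, $t=1$ already covers the non-colluding agents of \cite{LF}.

The \emph{ideal outcome} $\sigma$ is a uniformly random solution. If there is none, it gives the symbol $\bot$ to every variable.

\begin{definition}[Full privacy]
\label{def:full}
An algorithm is \emph{fully private}, for a class of instances and coalitions, if there is a polynomial-time simulator $\mathcal S$ such that, throughout the class,
\[
(\text{view of }\Gamma,\ \text{all outputs})\quad\text{and}\quad
\big(\mathcal S(\text{public parameters},\ \text{initial knowledge of }\Gamma,\ \sigma|_\Gamma),\ \sigma\big)
\]
are computationally indistinguishable. If $\mathcal S$ also receives a function of $G$, the algorithm \emph{leaks only} that function.
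\end{definition}

What follows from an agent's initial knowledge and its own decisions is called \emph{semi-private} in \cite{LF}, and cannot be protected. Here the initial knowledge includes the public bounds. Definition~\ref{def:full} says that nothing else is learned, so it implies all four types of privacy.

\subsubsection{Previous Work}

\paragraph{Privacy in DisCSP and Constraint Optimization.}
P$^2$-DPOP$^+$ exchanges $O(n^2D^{\mathit{sep}})$ ciphertexts in its dynamic programming, where $\mathit{sep}$ is the largest separator along a sequence of linear variable orderings. Later work produced private versions of other solvers, such as P-SyncBB \cite{GT}. PC-SyncBB \cite{TGY} tolerates colluding minorities, but starts from a public ordering of all the agents.

\paragraph{Topology-Hiding Computation.}
The first protocols \cite{MOR,HMTZ} are efficient for bounded degree and logarithmic diameter. Akavia and Moran \cite{AM} introduced layered encryption along paths and cycles. Akavia, LaVigne and Moran \cite{ALM} handled all graphs, using correlated random walks of length $O(\kappa N^3)$ that cover the network. Li \cite{Li} reduced the communication. Together with generic secure computation, these protocols already give the four types of privacy \emph{when $N$ is public}, and we do not claim this as new. Ball et al.\ \cite{Ball} study the assumptions needed against few corruptions. Dufoulon et al.\ \cite{Duf} compute independent sets privately for non-colluding nodes that know the maximum degree. We know of no earlier algorithm that is fully private on all graphs of given diameter and treewidth at a cost per edge independent of both size and degree.

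\paragraph{Techniques Borrowed.}
We take the correlated walks and the layered keys from \cite{ALM,AM}, and evaluate gates by permuting encrypted truth tables, in the spirit of \cite{JJ}. The difference is that our walks need not cover the graph. They only have to leave the coalition, which takes a time independent of $n$, as in the short walks of Barnes and Feige \cite{BF}.

Fast non-private distributed algorithms for bounded treewidth are known \cite{JLMT,IKNS}. They are stated in a model with unrestricted local computation, whereas we must also bound the work per incident edge. We therefore give our own. It follows the parallel reduction approach of Bodlaender and Hagerup \cite{BH}, and uses random separation \cite{CCC} and the \emph{titanic} sets of Robertson and Seymour \cite{RS} and Hlin\v{e}n\'y and Oum \cite{HO}. Korhonen \cite{Kor} merges well-linked sets in a similar way. Lemma~\ref{lem:titanic} adapts these known arguments.

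\section{Computing in Secret on Short Random Walks}
\label{sec:ports}

\subsection{Port Programs}

A \emph{port} is an ordered pair $(u,v)$ of adjacent variables, and is owned by $u$. Every port has the same set of one-bit registers. A \emph{port program} is a public sequence of instructions. Each instruction is executed at all ports simultaneously, and is of one of four kinds.
\begin{description}
\item[Input.] The owner of the port writes a bit determined by its initial knowledge to a new register.
\item[Coin.] An independent random bit is written to a new register.
\item[Gate.] Each port $p$ applies a given Boolean function $f$ to two given registers. The result goes to a new register of port $\pi(p)$. Either $\pi$ is the reversal $(u,v)\mapsto(v,u)$, or it permutes the ports of each variable in a way determined by that variable's degree.
\item[Output.] A given register is revealed to the owner of the port.
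\end{description}
With $\pi$ the identity, all ports can evaluate a common circuit, at one instruction per gate. They can also cooperate without a known degree bound.

\begin{lemma}
\label{lem:local}
Suppose that each port holds a key and a value, of $B$ bits in total, and let $\circ$ be an associative operation with a circuit of size $S$. In $(B+S)\poly(\kappa)$ instructions, every variable can sort these pairs among its ports, or undo the sort. It can also give each port the $\circ$-product of all values with the same key, or of those preceding it in sorted order.
\end{lemma}

\begin{proof}
Degrees are below $2^\kappa$, so Batcher's sorting network \cite{Bat} has $O(\kappa^2)$ layers. Each layer is a matching of the ports that depends only on the degree. Matched ports exchange their pairs, and the owner tells each port by Input whether to keep the smaller pair, the larger, or its own. Tagging pairs with their original port numbers lets us undo the sort by sorting again. Prefix and suffix products within runs of equal keys take $\kappa$ cyclic shifts in each direction, by $1,2,4,\dots$ places. Input bits mark the shifts that wrap around.
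\end{proof}

We will mostly use the following operation, called \emph{spreading}. Each port holds a key and a set of at most $M$ items. In one step, each set is replaced by the union over the ports with the same owner and key, and then by its union with the set at the reverse port. A union with more than $M$ items becomes the absorbing symbol \emph{overflow}. By Lemma~\ref{lem:local}, one step on $B$-bit items costs $B\,\poly(M,\kappa)$ instructions. If all ports of a connected subgraph of diameter $\delta$ have the same key, then $\delta+1$ steps carry each of its items to all its ports.

\subsection{Sharing the Registers along Walks}

Fix a length $L$. Each variable $v$ secretly draws independent uniform permutations $\rho_{v,1},\dots,\rho_{v,L-1}$ of its neighbors. The \emph{walk} of a port $(v_0,v_1)$ is $v_0,v_1,\dots,v_L$, where $v_{i+1}=\rho_{v_i,i}(v_{i-1})$. We say that $v_i$ plays \emph{position} $i$ of this walk.

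From $v_1$ onwards, each walk is a simple random walk. For every $i$, each directed edge is the $i$-th edge of exactly one walk. Messages can therefore travel along all walks at once, in either direction, with one message per directed edge and round. A variable needs only its own permutations to forward them.

Each register is stored as the XOR of $L+1$ \emph{shares}, one per position of the port's walk. For Input, position $0$ takes the input as its share, and the other shares are $0$. For Coin, every position draws a random share.

A Gate instruction at port $p$ uses a \emph{chain} $Q_0,\dots,Q_{2L+1}$. The chain consists of positions $L,\dots,0$ of the walk of $p$ (the \emph{source}), followed by positions $0,\dots,L$ of the walk of $\pi(p)$ (the \emph{target}). Consecutive positions belong to the same variable or to neighbors. The ElGamal operations are described in Appendix~\ref{app:elgamal}.

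\paragraph{Algorithm 1 (evaluating a gate $f$).}
\begin{enumerate}
\item Let $y_{2L+2}=1$. For $j=2L+1,\dots,1$, position $Q_j$ draws a fresh exponent $e_j$ and sends the key $y_j=y_{j+1}g^{e_j}$ to $Q_{j-1}$.
\item $Q_0$ encrypts the truth table $F[\alpha,\beta]=f(\alpha,\beta)$ under $y_1$. Each later $Q_j$ receives ciphertexts under $y_j$ and removes its layer, obtaining ciphertexts under $y_{j+1}$. Every position performs the applicable step below, rerandomizes, and passes the result on.
\item A source position with shares $\alpha',\beta'$ of the two operands replaces $F[\alpha,\beta]$ by $F[\alpha\oplus\alpha',\beta\oplus\beta']$. The last source position then keeps only the entry $F[0,0]$.
\item A target position other than the final one draws a random share and XORs it into the encrypted bit. The final position obtains a plaintext, which becomes its share.
\end{enumerate}

For Output, the chain consists only of positions $L,\dots,0$ of the port's walk. Keys are formed in the same way. Starting from an encryption of $0$, each position XORs in its share, and the owner reads the result.

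\subsection{Algorithm Properties}

\begin{lemma}
\label{lem:escape}
Let $U\subsetneq V$ and $|U|\le t$. From any starting point, a simple random walk leaves $U$ within $t^3$ steps in expectation.
\end{lemma}

\begin{proof}
The expected number of visits to $u\in U$ before leaving is largest when the walk starts at $u$. It then equals $\deg(u)R(u)$, where $R(u)$ is the effective resistance between $u$ and $V\setminus U$ \cite[Chapter~2]{LP}. If $u$ has no neighbor outside $U$, then $\deg(u)\le t$ and $R(u)\le t$, because $R(u)$ is at most the distance to $V\setminus U$. If $u$ has $j\ge1$ such neighbors, then $\deg(u)\le t-1+j$ and $R(u)\le1/j$. In both cases the product is at most $t^2$. Now sum over $u$.
\end{proof}

\begin{theorem}
\label{thm:ports}
Let $L=2t^3\kappa+1$. The above procedure runs a port program of $S$ instructions in $O(LS)$ rounds, with $O(1)$ group elements per edge and round, and its outputs have the distribution specified by the program. Under DDH, the view of any $t$-local coalition can be simulated, jointly with all outputs, from the coalition's initial knowledge and its own outputs.
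\end{theorem}

\begin{proof}
After step 3, $F[0,0]$ is $f$ applied to the XORs of the operand shares. Step 4 shares this bit along the target. Each instruction takes at most $4L+2$ rounds. This proves correctness and the cost.

If $v_1\in\Gamma$, apply Lemma~\ref{lem:escape} to its component in $G[\Gamma]$. By Markov's inequality, each block of $2t^3$ steps leaves the component with probability at least $1/2$, and a walk that leaves it meets an honest variable. So, except with probability $2|E|2^{-\kappa}$, every walk has an honest position. Fix any permutations for which this holds.

\emph{The simulator.} It runs the coalition's variables faithfully, with fresh coins. Every key sent to the coalition by an honest position is a uniform group element. Every ciphertext sent to it by an honest position is a fresh encryption of a uniform bit, under the key that the receiving position sent earlier.

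There is one exception. For an Output at a port of the coalition, the simulator follows the walk through the coalition's permutations up to its first honest position. The plaintext from that position is the output XORed with the shares of the coalition positions just traversed. None of this uses information about the rest of the graph. We compare it with the real execution in three steps.

\emph{Step 1.} In the real execution, an honest $Q_j$ sends a uniform, independent key $y_j$. Because it rerandomizes, it also sends fresh encryptions under $y_{j+1}$ of the current plaintexts. These plaintexts are functions of the shares alone. We may therefore generate the view by choosing each honest $y_j$ directly and encrypting the correct plaintexts, without using any honest exponent.

\emph{Step 2.} Call an honest position \emph{last} if no honest position follows it in its chain. Suppose that an honest $Q_j$ is not last, and sends to a coalition position. Then $y_{j+1}=y_{j'}g^{e}$, where $Q_{j'}$ is the next honest position and $e$ is a sum of coalition exponents. The discrete logarithm of $y_{j'}$ is used nowhere. We can thus embed an ElGamal challenge key as $y_{j+1}$, by setting $y_{j'}=y_{j+1}g^{-e}$. By semantic security, the plaintexts sent by $Q_j$ may be replaced by independent uniform bits. We do this for all such positions, one at a time.

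\emph{Step 3.} Only the plaintexts sent by last positions remain. In a Gate chain, the last honest position lies on the target. Either it ends the chain and sends no ciphertext, or its plaintext is masked by its own fresh share. Likewise, each Coin value is masked by a fresh honest share. Each of these bits has a different mask, independent of everything computed before it. Hence these plaintexts and the Coin values are independent uniform bits, even given the coalition's coins. All outputs are functions of the inputs and the Coin values.

In an Output chain with an honest owner, the owner is last and sends no ciphertext. With an owner in the coalition, the plaintext is the one computed by the simulator. The resulting distribution is exactly the simulated one.
\end{proof}

\section{\PDP: Full Privacy without a Bound on the Size}
\label{sec:pdp}

By Theorem~\ref{thm:ports}, it suffices to solve the DisCSP by a port program whose length depends only on $\Delta,w,D,\kappa$. A traversal of a pseudo-tree will not do, since its depth can grow with $n$. We instead merge sets of edges in parallel, and keep a dynamic programming table for each set.

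\subsection{Clusters with Small Boundaries}

For $A\subseteq E$, the \emph{boundary} $\partial A$ consists of the variables incident both to $A$ and to $E\setminus A$. The other variables incident to $A$ form its \emph{interior}. Let $\lambda(A)=|\partial A|$. This function is symmetric and submodular, so
\begin{equation}
\label{eq:sub}
\lambda(X\cup Y)+\lambda(X\cap Y)\le\lambda(X)+\lambda(Y),\qquad
\lambda(X\setminus Y)+\lambda(Y\setminus X)\le\lambda(X)+\lambda(Y).
\end{equation}
Since $G$ is connected, $\lambda$ vanishes only on $\emptyset$ and $E$.

The algorithm maintains a partition of $E$ into connected \emph{clusters}, initially single edges. We identify a set of clusters with its union, and set
\[
k=2w+2,\qquad h=3^k+1,\qquad s=6^k+1,\qquad c=2s .
\]

\begin{definition}[Layout]
A \emph{layout} is a tree of maximum degree $3$ in which the clusters are placed at distinct nodes of degree at most $2$. For each tree edge, the set $X$ of clusters on either side must satisfy $\lambda(X)\le k/2$.
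\end{definition}

The initial partition has a layout, because a graph of treewidth at most $w$ has branchwidth at most $w+1$ \cite{RS}. Layouts appear only in the analysis.

\begin{lemma}
\label{lem:layout}
Suppose that a partition into $m$ clusters has a layout.
\begin{enumerate}
\item[(a)] Every cluster $C$ has $\lambda(C)\le k$, and has diameter less than $R:=k(2\Delta+1)$.
\item[(b)] The graph $H$ formed by making each $\partial C$ a clique has treewidth less than $k$.
\item[(c)] If $m>c$, there are at least $m/(8s)$ disjoint sets of clusters, each with between $s$ and $c$ members and with $\lambda\le k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Give each tree edge the boundary of its two sides. The boundary of the clusters in a subtree is contained in the union of the boundaries of the tree edges that leave it.

(a) At most two tree edges leave the node of $C$, so $\lambda(C)\le k$. If $C=E$, its diameter is at most $\Delta$. Otherwise, a shortest path in $G$ from a variable of $C$ to $\partial C$ stays in $C$. Thus $C$ is covered by $k$ of its own balls of radius $\Delta$. A shortest path in $C$ has at most $2\Delta+1$ vertices in each ball.

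(b) Let the bag of a tree node be the union of the boundaries of its tree edges. A variable lies in the boundary of exactly those tree edges that belong to the subtree spanned by its clusters. The bags therefore form a tree decomposition of $H$. A bag at a node of degree at most $2$ has size at most $k$. At a node of degree $3$, each member lies in at least two of the three boundaries, so the size is at most $3k/4$.

(c) Root the tree at a leaf. Repeatedly cut off a lowest subtree that contains at least $s$ clusters. Each such piece contains at most $2(s-1)+1\le c$ clusters, and fewer than $s$ are left over. This gives $q\ge(m-s)/(2s)\ge m/(4s)$ pieces. Contract the pieces and the remainder. In a tree with $q'\ge2$ nodes, at least $q'/2+1$ have degree at most $2$. So at least $q/2$ pieces are left by at most two tree edges.
\end{proof}

Merging arbitrary sets with small boundary could destroy the layout. A nonempty set $A\ne E$ of clusters is \emph{titanic} if it is not the union of three sets of clusters, possibly empty or overlapping, each with $\lambda$ less than $\lambda(A)$.

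\begin{lemma}
\label{lem:titanic}
Suppose that the partition has a layout.
\begin{enumerate}
\item[(a)] A titanic set is connected, and the partition still has a layout after this set is merged into one cluster.
\item[(b)] A nonempty set $B\neq E$ of clusters with $\lambda(B)\le k$ can be partitioned into at most $3^k$ titanic sets. If $B$ has $2^{O(k)}$ clusters, this takes time $2^{O(k^2)}\poly(\kappa)$, given their boundaries and the number of clusters at each boundary variable.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $A$ be titanic. If it split into two nonempty vertex-disjoint parts, their values of $\lambda$ would be positive and would sum to $\lambda(A)$. This is impossible, so $A$ is connected.

Call a set $X$ of clusters \emph{heavy} if $\lambda(Y)\ge\lambda(A)$ for every set $Y$ of clusters with $A\cap X\subseteq Y\subseteq A$. Supersets of heavy sets are heavy, and a set disjoint from $A$ is not heavy. Since $A$ is titanic, one of any three sets that cover $E$ is heavy. For heavy $X$, inequality \eqref{eq:sub} gives $\lambda(X\cup A)\le\lambda(X)$.

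Each tree node divides the clusters into at most three sets: its branches and its own cluster, if it has one. If some node's own cluster is heavy, that cluster lies in $A$, and we place $A$ at this node. Otherwise every node points to a heavy branch. A tree has more nodes than edges, so some edge has two heavy sides. We subdivide that edge and place $A$ at the new node.

In both cases we remove the old clusters of $A$. For every tree edge, the side containing $A$ is now $X\cup A$, where $X$ is a heavy side of an old tree edge. So we again have a layout.

(b) If $B$ is not titanic, choose a cover $Y_1,Y_2,Y_3$ as in the definition, with the smallest total number of clusters. If $Y_i$ and $Y_j$ overlapped, the second inequality in \eqref{eq:sub} would let us replace $Y_i$ by $Y_i\setminus Y_j$, or $Y_j$ by $Y_j\setminus Y_i$. So the cover is a partition. Recursing on its nonempty parts gives at most $3^{\lambda(B)}$ titanic sets.

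To find such a partition, enumerate the $2^{O(k^2)}$ triples $S_1,S_2,S_3$ of sets of fewer than $\lambda(B)$ variables, taken from the cluster boundaries in $B$, whose union $S$ contains $\partial B$. Group together the clusters of $B$ that are linked through variables outside $S$. Accept if each group can be assigned an index $i$ such that all its variables in $S$ belong to $S_i$. The groups with index $i$ then form a set with boundary inside $S_i$. Conversely, for a valid partition the triple $S_i=\partial Y_i$ is accepted: each group lies in one $Y_i$, and a variable of $S$ incident to $Y_i$ belongs to $\partial Y_i$.
\end{proof}

\subsection{Merging Clusters in Parallel}

A cluster is named after its least edge, in the order of identifiers, and each port knows the name of its cluster. The \emph{record} of a cluster lists its name, its boundary, and the number of clusters at each boundary variable. The records of a set of clusters determine the boundary of that set. Let $\mu$ be the power of two with $1/(4ck)<\mu\le1/(2ck)$.

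\paragraph{Algorithm 2 (one merging phase).}
\begin{enumerate}
\item Each variable counts the distinct cluster names at its ports. Spreading for $R$ steps, with cluster names as keys, gives every port the record of its cluster.
\item Each variable is \emph{marked} independently with probability $\mu$. A \emph{cell} is a maximal set of clusters linked through unmarked variables. The records are spread for $cR$ steps with $M=c$. The key is the cluster name at marked variables, and a constant at unmarked ones. A port thus learns its whole cell if the cell has at most $c$ clusters, and sees overflow otherwise.
\item A cell is \emph{small} if it has at most $c$ clusters and at most $k$ boundary variables. Each small cell is handled by its least boundary variable. That variable keeps one copy of each such cell and sorts the cells by boundary. It groups cells with equal boundary into \emph{bundles} of $h$ cells, the last bundle possibly being smaller. A small cell with empty boundary is $E$, and forms a bundle by itself.
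\item A bundle equal to $E$ becomes one cluster. Every other bundle is partitioned by Lemma~\ref{lem:titanic}(b), and each part becomes one cluster. The new names are spread through the cells. Clusters outside small cells are unchanged.
\end{enumerate}

Step 3 uses only Lemma~\ref{lem:local}: sorting, comparing adjacent entries, prefix sums for ranks, and unions over equal keys. A bundle has at most $hc$ clusters, and its boundary lies within the common boundary of its cells. Whether a set is titanic does not depend on merges outside it. Applying Lemma~\ref{lem:titanic}(a) to the parts in turn therefore shows that a layout always exists.

\begin{lemma}
\label{lem:progress}
After $2^{O(k^2)}\kappa$ phases, $E$ is a single cluster, except with negligible probability.
\end{lemma}

\begin{proof}
Let a phase start with $m$ clusters and end with $m'$. If $m\le c$, there are at most $ck$ boundary variables. With probability at least $1/2$ none is marked, and then $m'=1$.

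Now let $m>c$, and consider the sets given by Lemma~\ref{lem:layout}(c). Call such a set $Y$ \emph{lucky} if the variables of $\partial Y$ are marked and all other boundary variables of its clusters are unmarked. This has probability at least $\mu^k(1-\mu)^{ck}\ge\mu^k/2$. A lucky set is a union of small cells whose boundaries are subsets of $\partial Y$. It has more than $2^k3^k$ clusters, so its cells with some one boundary contain at least $h$ clusters in total. Assign $Y$ to that boundary.

Suppose that $j\ge1$ lucky sets are assigned to a given boundary. The bundles with that boundary contain at least $jh$ clusters, and only the last bundle can have fewer than $h$. A bundle with $u\ge h$ clusters loses at least $u-(h-1)\ge u/h$ of them. These bundles therefore lose more than $j-1$ clusters, hence at least $j$.

So $m-m'$ is at least the number of lucky sets. In both cases, $\mathbb E[m'-1]\le(1-\varepsilon)(m-1)$ with $\varepsilon=\mu^k/(16s)=2^{-O(k^2)}$. After $\lceil\kappa/\varepsilon\rceil$ phases, more than one cluster remains with probability at most $|E|e^{-\kappa}$.
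\end{proof}

\subsection{Propagating Tables and Decisions}

Each variable first conjoins its constraints that have equal scope. Scopes are cliques, and $G$ has treewidth at most $w$. A variable of degree $d$ is thus left with at most $d\,2^w$ constraints, each on at most $w+1$ variables. It inputs $2^w$ of them at each port, padding with blanks.

The \emph{table} $T_C$ of a cluster is a function of the values on $\partial C$. It counts the assignments to the interior of $C$ that satisfy all constraints involving an interior variable. In particular, $T_E$ is the number of solutions.

Suppose that some clusters are merged into $A$. Let $Z$ be the union of their boundaries, and let $I=Z\setminus\partial A$. Let $\Phi$ be the set of constraints whose scope lies in $Z$ and meets $I$. Then
\begin{equation}
\label{eq:merge}
T_A(\alpha)=\sum_{\tau\in\{1,\dots,D\}^I}\ \prod_{C\subseteq A}T_C(\alpha,\tau)\prod_{\phi\in\Phi}\phi(\alpha,\tau).
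\end{equation}
Indeed, the interior of $A$ is the disjoint union of $I$ and the old interiors. No constraint involves two old interiors, since the edge between them would belong to both clusters. A constraint that involves the interior of $A$ but no old interior belongs to $\Phi$. The initial table of an edge $\{u,v\}$ is given by the same formula, with $Z=\{u,v\}$ and no factors $T_C$.

After each phase, the old records and tables are spread through $A$. All ports of a variable in $I$ belong to $A$, so these ports now know $Z$. They select the members of $\Phi$ among the constraints they store, and spread these as well. There are $2^{O(k)}$ items in all.

Every scope in \eqref{eq:merge} is a clique in the graph $H$ of the old partition. For a constraint in $\Phi$, this is because any two of its variables are joined by an edge of some cluster, and both lie on that cluster's boundary. By Lemma~\ref{lem:layout}(b), the sum has treewidth less than $k$. Every port of $A$ evaluates it for each $\alpha$ with the circuit of Lemma~\ref{lem:circuit} in Appendix~\ref{app:circuit}, using unary tables to fix $\alpha$.

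Exact counts could have about $n\log D$ bits. We therefore store nonnegative floating-point numbers, with $4\kappa$-bit mantissas and $O(\kappa)$-bit exponents.

\paragraph{Algorithm 3 (\PDP).} Run the following port program by Theorem~\ref{thm:ports}.
\begin{enumerate}
\item Compute the initial tables. Run the number of phases given by Lemma~\ref{lem:progress}, computing \eqref{eq:merge} after each. Keep all intermediate registers.
\item Go through the phases in reverse order, ending with the initial tables. The ports of a cluster $A$ already know values $\alpha$ on $\partial A$. They draw $\tau$ with probability proportional to its term in \eqref{eq:merge}. To agree on $\tau$, they use coins spread from the least port of $A$.
\item Each port outputs the value of its owner, or $\bot$ if $T_E=0$. When $T_E=0$, step 2 runs on dummy values.
\end{enumerate}

\subsection{Algorithm Properties}

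\subsubsection{Completeness and Complexity}

\begin{theorem}
\label{thm:cost}
On every connected DisCSP with diameter at most $\Delta$, treewidth at most $w$ and domain size at most $D$, the output of \PDP{} is within negligible statistical distance of the ideal outcome. The number of rounds, the number of bits per edge, and the computation per port are all at most
\[
t^3\,\Delta\,2^{O(w^2)}\,D^{4w+4}\,\poly(\kappa).
\]
The algorithm uses no bound on the number of variables or on their degrees.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:progress} we may assume that the merging ends with the single cluster $E$. Suppose first that arithmetic is exact and $T_E>0$. The term for $\tau$ in \eqref{eq:merge} counts the valid assignments to the interior of $A$ that extend $\tau$. Given the values on $Z$, the old interiors are constrained independently. By induction, step 2 draws a uniform valid assignment to each interior, and hence a uniform solution. Each variable belongs to $I$ exactly once, and its ports learn its value at that point.

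Now consider rounding. There are no subtractions, so zeros are represented exactly. Say that a table has error $r$ if its entries are correct to within a factor $(1\pm2^{1-4\kappa})^r$. An addition gives error at most one more than the larger error of its operands. A multiplication gives at most one more than the sum of their errors. Every table, including those inside Lemma~\ref{lem:circuit}, is a factor of only one later table. Errors are therefore bounded by the total number of arithmetic operations, which is below $2^\kappa$. All relative errors are thus $O(2^{-3\kappa})$. There are polynomially many draws, each made with $4\kappa$ random bits, so the total statistical error is negligible.

A phase has $2^{O(k)}\Delta$ spreading steps, each on $2^{O(k)}$ items of $D^k\poly(\kappa)$ bits. Partitioning the bundles costs $2^{O(k^2)}\poly(\kappa)$ instructions. Evaluating \eqref{eq:merge} takes $D^k$ uses of Lemma~\ref{lem:circuit}, each costing $2^{O(k^2)}D^k\poly(\kappa)$. The reverse pass costs no more. All data have public size bounds, so these computations are padded to fixed circuits. The program has $\Delta\,2^{O(k^2)}D^{2k}\poly(\kappa)$ instructions, and Theorem~\ref{thm:ports} multiplies this by $t^3\poly(\kappa)$.
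\end{proof}

\subsubsection{Full Agent, Topology, Constraint and Decision Privacy}

\begin{theorem}
\label{thm:privacy}
Assume DDH. On the instances of Theorem~\ref{thm:cost}, \PDP{} with public parameters $t,\Delta,w,D$ is fully private against all static, honest-but-curious, $t$-local coalitions.
\end{theorem}

\begin{proof}
The program depends only on the public parameters. Its only Output instructions reveal to each variable its own decision. In particular, cluster names, marks, counts and tables all remain in shared registers. By Theorem~\ref{thm:ports}, the view is simulated, jointly with all outputs, from the coalition's initial knowledge and decisions. By Theorem~\ref{thm:cost}, replacing the outputs by the ideal outcome changes this joint distribution negligibly.
\end{proof}

\section{\PDPi: Adding Arbitrary Coalitions}
\label{sec:infty}

Theorem~\ref{thm:privacy} promises nothing against a coalition that is not $t$-local. When no threshold is known, the agents can look for a value of $t$ that exceeds every coalition. This search must itself be safe against large coalitions, which is possible because a single walk can test whether $n>N$.

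\subsection{Overview of the Algorithm}

\paragraph{Algorithm 4 (\PDPi).}
\begin{enumerate}
\item For $N=2,4,16,\dots,2^{2^j},\dots$, draw fresh walks of length $L=2N^4\kappa+1$. Position $i$ of each walk takes its own identifier as its share of the $i$-th block of registers, the other shares being $0$. Using gates with $\pi$ the identity, each port computes and outputs whether its walk contains more than $N$ distinct identifiers. Stop at the first negative answer.
\item From now on, run a port program by Theorem~\ref{thm:ports} with $t=N$. Spread all edges of $G$ for $N$ steps. For $j=1,2,\dots$, output whether $G$ has treewidth at most $j$, using the algorithm cited in Appendix~\ref{app:circuit}. Stop at the first positive answer, $j=w$.
\item Spread all constraints, together with coins from the least port of $G$. Every port draws the same solution by Lemma~\ref{lem:circuit} with $k=w+1$, and outputs its owner's value, or $\bot$.
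\end{enumerate}

\subsection{Algorithm Properties}

\begin{theorem}
\label{thm:infty}
Assume DDH. Given only $D$ and the group, \PDPi{} solves every connected DisCSP with domain size at most $D$. Against any static, honest-but-curious coalition, it leaks only $\lceil\log_2\log_2n\rceil$ and the treewidth $w$. Except with negligible probability, its rounds, communication and computation are at most $2^{O(w^2)}D^{w+1}\poly(n,\kappa)$.
\end{theorem}

\begin{proof}
While a walk has visited at most $N$ variables, and not all of them, it reaches a new one within $N^3$ expected steps by Lemma~\ref{lem:escape}. So each block of $2N^4$ steps visits $\min(n,N+1)$ variables with probability at least $1/2$. Except with negligible probability, every answer in step 1 is therefore the truth value of $n>N$. All variables then stop at $N=2^{2^j}$ with $j=\lceil\log_2\log_2n\rceil$, and $n\le N\le n^2$.

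The chains of step 1 never connect different walks. A walk that lies entirely in the coalition involves no honest message, so the simulator runs it faithfully. Every other walk has an honest position. This is the only property of the walks used in the simulation for Theorem~\ref{thm:ports}, and that proof does not depend on which position supplies an input. Thus step 1 can be simulated from its answers, for any coalition.

In steps 2 and 3 every coalition is $N$-local. The instructions executed and the intermediate outputs are determined by $N$, $w$ and $D$. The final output is negligibly close to the ideal outcome, by Lemma~\ref{lem:circuit} and the rounding analysis of Theorem~\ref{thm:cost}. Theorem~\ref{thm:ports} therefore simulates these steps from $N$, $w$ and the coalition's knowledge and decisions. The executions use independent coins and have predetermined intermediate outputs, so the simulations can be concatenated.

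There are at most $N2^w$ scopes, and the cost follows from Lemma~\ref{lem:circuit}.
\end{proof}

\section{Necessity of the Public Bounds}
\label{sec:lower}

\PDP{} needs no bound on $n$, but it does need $\Delta$ and $w$. We show that any fully private algorithm pays for these two bounds, even on trivial instances.

A \emph{relay} is a variable whose only constraints are equalities with two neighbors. A \emph{tiny instance} consists of a relay and its two neighbors, with arbitrary identifiers and arbitrary unary constraints on the neighbors. The \emph{load} of a variable is the number of rounds until it halts plus the number of bits it sends and receives.

\begin{theorem}
\label{thm:lower}
Let $\Delta\ge3$ and $w,D\ge2$, with $\Delta$ and $D^w$ polynomial in $\kappa$. Consider an algorithm that is fully private against single variables on all connected instances within these bounds. If the relay's load on every tiny instance is at most $X$, except with negligible probability, then $X=\Omega(\Delta+D^w/w)$.
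\end{theorem}

\begin{proof}
Consider a relay in any instance of the class. For each of its possible outputs, some tiny instance gives it the same initial knowledge and forces that output. On each such input the simulator produces a view of load at most $X$, except with negligible probability. Hence every relay, in every instance of the class, has load at most $X$, except with negligible probability.

Take the path $x_0=x_1=\dots=x_\Delta$, where a unary constraint forces $x_\Delta$ to be either $1$ or $2$. The relay $x_1$ must output this value, and is at distance $\Delta-1$ from $x_\Delta$. So $X\ge\Delta-1$.

Next let $P,P'\subseteq\{1,\dots,D\}^w$. Impose the constraints $(a_1,\dots,a_w)\in P$ and $(b_1,\dots,b_w)\in P'$, together with $a_i=r_i$ and $r_i=b_i$ for each $i$. The diameter is $3$. The treewidth is at most $w$: start from the bag $\{a_1,\dots,a_w\}$, and for each $i$ replace $a_i$ by $r_i$ and then $r_i$ by $b_i$, adding before removing. The instance has a solution exactly when $P\cap P'\ne\emptyset$.

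A player holding $P$ can run the $a_i$ and $r_i$, while a player holding $P'$ runs the $b_i$. They stop once the relays have halted or some load exceeds $X$. They exchange $O(wX)$ bits, and the output of $r_1$ decides set disjointness on a universe of size $D^w$ with negligible error. This requires $\Omega(D^w)$ bits \cite{KS}.
\end{proof}

An efficient algorithm that is not given $\Delta$ has a fixed polynomial load on tiny instances, and so fails Theorem~\ref{thm:lower} for a large enough polynomial $\Delta$. The same holds for $w$, taking $D=2$ and $w$ a large enough multiple of $\log\kappa$. In particular, some leakage is unavoidable in the setting of Theorem~\ref{thm:infty}.

\section{Conclusion}

Under DDH, and against honest-but-curious coalitions with connected parts of bounded size, all four types of privacy can be achieved without learning or bounding the size of the problem. Public bounds on diameter, treewidth and domain size suffice, and the first two cannot be omitted. Without them, arbitrary honest-but-curious coalitions can be limited to learning the treewidth and $\lceil\log_2\log_2n\rceil$.

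These results are asymptotic, and the algorithms have not been implemented. The factor $2^{O(w^2)}$ and the exponent $4w+4$ mean that \PDP{} is not faster than P$^2$-DPOP$^+$ on every instance, and they leave a gap to Theorem~\ref{thm:lower}. We do not know whether the dependence on $t$ is necessary, that is, whether a cost independent of $n$ is possible against all coalitions. Agents that deviate from the protocol are also outside the scope of this paper.

\appendix

\section{Layered ElGamal Encryption}
\label{app:elgamal}

Let $g$ generate a public group of odd prime order, whose elements have $\poly(\kappa)$ bits. A bit $b$ is encoded as $\hat b=g^{(-1)^b}$. Its encryption under a key $y$ is $(c_1,c_2)=(g^r,\hat b\,y^r)$, with $r$ uniform. Under DDH this is semantically secure for a uniform key \cite{TY}. We use three operations.
\begin{itemize}
\item Inverting both components flips the bit.
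\item Multiplying by $(g^{r'},y^{r'})$, with $r'$ uniform, gives a fresh encryption of the same bit.
\item If $y=y'g^e$, then $(c_1,c_2c_1^{-e})$ encrypts the same bit under $y'$. When $y'=1$, its second component is $\hat b$.
\end{itemize}

\section{Variable Elimination with Secret Scopes}
\label{app:circuit}

Korhonen and Lokshtanov \cite{KL} give an algorithm that, for an $m$-vertex graph and an integer $j$, finds a tree decomposition of width at most $j$ or reports that none exists, in time $2^{O(j^2)}\poly(m)$. It can be converted into a circuit of polynomially related size. The next lemma is bucket elimination \cite{Dec}, arranged so that the circuit does not depend on the scopes.

\begin{lemma}
\label{lem:circuit}
For given $m,k,D,\kappa$, there is a circuit of size $(2^{O(k^2)}+D^k)\poly(m,\kappa)$ with the following behavior. Its input consists of random bits and at most $m$ nonnegative floating-point tables, with their scopes, over at most $m$ variables. The graph of the scopes must have treewidth less than $k$. Up to rounding, the circuit computes the sum over all assignments of the product of the tables. If the sum is positive, it also draws an assignment with probability proportional to that product.
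\end{lemma}

\begin{proof}
From a tree decomposition, compute an elimination order in which each bucket involves at most $k$ variables. Store every table as a $k$-dimensional array with a list of axis labels. The array is constant along unused axes. Any permutation of the axes can be carried out by $O(k^2)$ conditional swaps of adjacent axes, each using $O(\kappa D^k)$ gates.

To eliminate a variable, align the tables in its bucket, with that variable on the first axis. Multiply all tables entrywise, substituting ones for those outside the bucket. Store this product, and sum it along the first axis. The result replaces the tables of the bucket. After at most $m$ eliminations, the product of the remaining constants is the required sum.

To draw an assignment, take the variables in reverse order. For each, select the $D$ entries of its stored product that agree with the values already drawn, and draw its value in proportion to them. Each selection uses $D^k\poly(\kappa)$ gates.
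\end{proof}

\end{document}
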